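# The Optimal Order of Stable Graph Neural Networks for Approximation in Cut Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Higher-order graph neural networks become universal as their tensor order grows. We determine how large the order must be to reach a given accuracy on graphs of all sizes. We consider targets that are Lipschitz in the cut distance, and networks that are stable under small errors in their aggregations. Known sampling lemmas give error $O(1/\sqrt{\log k})$ at order $k$. We show that 1) three layers of order $k$ achieve error $22/\sqrt k$, on directed weighted graphs with node features of any dimension, 2) these networks are $O(k)$-Lipschitz, both in their aggregated values and in the cut distance, and 3) one explicit target forces error $\Omega(1/\sqrt{k+\log\Lambda})$ on every network of order $k$ that amplifies aggregation errors by at most $\Lambda$, whatever its depth and width. The optimal order for accuracy $\epsilon$ is therefore of size $\epsilon^{-2}$, even if amplification exponential in the order is allowed.

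## 1 Introduction

Message passing neural networks (MPNNs) cannot distinguish all graphs. A standard remedy is to maintain features on $k$-tuples of nodes [18, 20]. Such networks are universal when the order $k$ is large enough [14, 19], but a layer on $N$ nodes stores $N^k$ feature vectors. Maron et al. [19] asked what can be approximated at bounded order, and Keriven and Peyré [14] singled this out as an outstanding open question.

For graphs of unbounded size, the cut distance provides a natural class of targets. Functions that are Lipschitz in this distance include motif densities, the maximum cut density, the distance to a reference graph, and MPNNs with normalized sum aggregation and Lipschitz layers [15, 16, 23]. Universal approximation theorems on graphon spaces are known for MPNNs [2] and for higher-order networks [12], without rates in the order. Herbst and Jegelka [12] also observed that typical higher-order networks are discontinuous in the cut distance.

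A rate can be obtained by averaging the target over all induced subgraphs on $k$ nodes. By the sampling lemmas [15, 16, 23], the error is $O(1/\sqrt{\log k})$, so order $2^{O(1/\epsilon^2)}$ suffices for accuracy $\epsilon$. More recent bounds depend on the size of the graph. Dahan et al. [5] showed that the Weisfeiler–Leman test of dimension $O(\epsilon^{-1}\log N)$ determines a graph up to $\epsilon N^2$ edits, and the logarithm is necessary for edit distance [8]. Random node features give approximation rates at bounded size [11], but do not give universality across sizes [21].

We resolve the size-uniform version of the question for stable networks.

- We approximate every 1-Lipschitz target to error $O(1/\sqrt k)$ with three layers of order $k$. The constant depends on neither the graph size nor the signal dimension.
- We show that these networks are $O(k)$-Lipschitz in the cut distance and amplify aggregation errors by $O(k)$. On unweighted graphs, a variant amplifies them by an absolute constant.
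- We prove a matching lower bound on simple graphs. It allows arbitrary depth, width and update functions, and amplification as large as $2^k$. One target witnesses it for all $k$.

The upper bound describes nodes by their relations to a few random anchor nodes. Anchors are used in constant-time algorithms [9, 10], which already suggest that polynomial order should suffice. They also appear in proofs of regularity lemmas [26], in [5], and in subgraph networks [22]. Our sampling estimate is an instance of the empirical approximation of zonoids [3]; see [1, 24] for sharp sampling bounds for individual cut parameters. Our contribution here is a reconstruction of the whole input that has the optimal error and is also Lipschitz.

The lower bound uses the hemisphere graphon, which Lovász and Szegedy [17] used to bound the size of weak regularity partitions from below. The sharp exponent for that problem is due to Conlon and Fox [4]. We combine this graphon with the near-Gaussianity of low-dimensional projections [6], and with a simulation argument of the kind used for statistical query lower bounds [7, 13].

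## 2 Graph-Signals and Kernel-Signals

We use the graphon-signal setting of Levie [15], with non-symmetric kernels and vector-valued signals as in Rauchwerger and Levie [23].

Fix a signal dimension $p$. A *kernel-signal* $X=(\Omega,\mu,W,f)$ consists of a standard Borel probability space $(\Omega,\mu)$ and Borel functions $W:\Omega^2\to[-1,1]$ and $f:\Omega\to[-1,1]^p$. It is a *graph-signal* if $\Omega$ is finite and $\mu$ is uniform. Simple graphs and graphons are given the zero signal. A kernel *has $M$ steps* if it is constant on the products of the cells of a partition of $\Omega$ into at most $M$ measurable sets. We write $\operatorname{clip}$ for truncation to $[-1,1]$.

A bounded kernel $D$ acts by $Dg(x)=\int D(x,y)g(y)\,d\mu(y)$, and its transpose is $D^\top(x,y)=D(y,x)$. Put

$$\|D\|_\square=\sup_{A,B}\Big|\int_{A\times B}D\,\Big|,\qquad \|D\|_{\infty\to1}=\sup_{|g|\le1}\|Dg\|_1 .$$

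Both norms are invariant under transposition. Splitting test functions into positive and negative parts gives

$$\|D\|_\square\le\|D\|_{\infty\to1}\le4\|D\|_\square. \tag{1}$$

For signals, put $\|f\|_1=\int\|f(x)\|_\infty\,d\mu(x)$. This norm dominates the signal cut norm of [23], and is equivalent to it for fixed $p$.

**Definition 2.1 (Cut Distance).** The cut distance between kernel-signals $X$ and $X'$ is

$$\delta_\square(X,X')=\inf_\pi\big(\|W-W'\|_\square+\|f-f'\|_1\big).$$

Here $\pi$ ranges over couplings of $\mu$ and $\mu'$, and all functions are pulled back to $(\Omega\times\Omega',\pi)$. A *target* is a real function on kernel-signals that is 1-Lipschitz for this pseudometric.

## 3 Higher-Order Graph Neural Networks

For a map $\iota:[k]\to[2k]$ and a function $h$ on $\Omega^k$, define

$$\operatorname{Agg}_\iota h(x_1,\dots,x_k)=\int h(x_{\iota(1)},\dots,x_{\iota(k)})\,d\mu(x_{k+1})\cdots d\mu(x_{2k}).$$

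These operators include the identity, permutations of coordinates, restrictions to diagonals, and averages over any set of coordinates.

**Definition 3.1 (Network of Order $k$).** The input feature of a tuple $\mathbf x\in\Omega^k$ is

$$h^{(0)}(\mathbf x)=\big(W(x_i,x_j),\ \mathbf 1[x_i=x_j],\ f(x_i)\big)_{i,j\in[k]}.$$

A network $\Theta$ of order $k$ with $T$ layers computes

$$h^{(t)}(\mathbf x)=\Phi^{(t)}\Big(\big(\operatorname{Agg}_\iota h^{(t-1)}(\mathbf x)\big)_\iota\Big),\qquad \Theta(X)=\psi\Big(\int h^{(T)}d\mu^k\Big).$$

The *update functions* $\Phi^{(t)}$ are Borel maps into $[-1,1]^{w_t}$, and the *readout* $\psi$ is real valued. The *total width* $w$ is the number of channels in $h^{(0)},\dots,h^{(T)}$.

With sums normalized to averages, this covers $k$-GNNs [20], invariant graph networks of order $k$ [18], and subgraph networks with $k-2$ marked nodes [22]. MPNNs have order $2$.

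**Definition 3.2 (Stability).** A *$\tau$-run* of $\Theta$ on $X$ is a computation as above in which every argument of every $\Phi^{(t)}$, and of $\psi$, may be changed by at most $\tau$. The changes may depend measurably on the tuple. For $\Lambda\ge1$, the network is *$\Lambda$-stable* if, for all $X$ and $\tau$, the output of every $\tau$-run is within $\Lambda\tau$ of $\Theta(X)$.

Lipschitz layers imply stability. Suppose that the updates and the readout have Lipschitz constants $L_1,\dots,L_{T+1}\ge1$ in the $\ell^\infty$ norms. The uniform error after layer $t$ satisfies $e_t\le L_t(e_{t-1}+\tau)$, so one may take

$$\Lambda=(T+1)\prod_{t=1}^{T+1}L_t. \tag{2}$$

Features bounded by $B\ge1$ can be rescaled to $[-1,1]$, which multiplies (2) by at most $B$.

## 4 Analysis of Kernel-Signals through Anchors

This section describes what $m$ anchor nodes reveal about a kernel-signal, and what they can miss. The proofs are in Appendices A and B.

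### 4.1 An Anchored Regularity Lemma

For anchors $a=(a_1,\dots,a_m)\in\Omega^m$, define

$$\eta(W,a)=\sup_{\|u\|_2\le1}\Big(\|Wu\|_1-\frac1m\sum_{i=1}^m|Wu(a_i)|\Big)\ \ge0 .$$

Write $(WW^\top)(x,x')=\int W(x,y)W(x',y)\,d\mu(y)$.

**Lemma 4.1 (Anchored Regularity Lemma).** Let $W$ be a kernel with values in $[-1,1]$.

1. If $a\sim\mu^m$, then $\mathbb E\,\eta(W,a)\le2/\sqrt m$.
2. For every $a$ and every $|g|\le1$, there is $\alpha\in[-1,1]^m$ with
$$\Big\|Wg-\frac1{\sqrt m}\sum_i\alpha_i\,(WW^\top)(\cdot,a_i)\Big\|_1\le\eta(W,a)+\frac1{\sqrt m}.$$
3. For every $a$ and every $|g|\le1$, there is $\alpha\in[-1,1]^m$ with
$$\Big\|Wg-\frac1m\sum_i\alpha_i\,W(\cdot,a_i)\Big\|_1\le\eta(W^\top,a).$$

### 4.2 A Comparison Lemma

The *smooth* and the *raw* anchor features of a node $x$ are, respectively,

$$b(x)=\big((WW^\top)(x,a_i),\,(W^\top W)(x,a_i)\big)_{i\in[m]}\quad\text{and}\quad b(x)=\big(W(x,a_i),\,W(a_i,x)\big)_{i\in[m]}.$$

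Fix either choice, and put $\zeta(x)=(b(x),f(x))$. This vector lies in $Z=[-1,1]^{2m+p}$, which we equip with the metric

$$\varrho\big((b,v),(b',v')\big)=\min\big\{2,\ 2\|b-b'\|_{\ell^1}+\|v-v'\|_\infty\big\}.$$

Let $\mathcal F$ be the set of 1-Lipschitz functions from $(Z,\varrho)$ to $[-1,1]$. By the Arzelà–Ascoli theorem, it has a finite subset $\mathcal F_0$ that is $1/(64\sqrt m)$-dense in the uniform norm. The *summary* $s(X,a)$ is the vector with entries

$$\int\varphi(\zeta(x))\,d\mu(x),\qquad \iint W(x,y)\,\varphi(\zeta(x))\,\tilde\varphi(\zeta(y))\,d\mu(x)\,d\mu(y), \tag{3}$$

for $\varphi,\tilde\varphi\in\mathcal F_0$. Define

$$\operatorname{err}(X,a)=2\eta(W,a)+2\eta(W^\top,a)+\frac{9}{2\sqrt m}.$$

**Lemma 4.2 (Comparison Lemma).** For all kernel-signals $X,X'$ and all anchors $a,a'$,

$$\delta_\square(X,X')\le\operatorname{err}(X,a)+\operatorname{err}(X',a')+8\,\|s(X,a)-s(X',a')\|_\infty .$$

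### 4.3 Graphons That Few Anchors Cannot Separate

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Fix $\beta=1/(8\pi)$ and $\sigma=\beta/8$. For a subspace $E$, call a function on $\mathbb R^d$ *$E$-invariant* if it is unchanged by every orthogonal map that fixes $E$ pointwise.

**Lemma 4.3.** There is an absolute constant $\kappa>0$ with the following property. For every sufficiently large $d$, there is a uniform mixture $\nu$ of at most $e^{d/32}$ Gaussians, each with covariance $\sigma^2I$, such that

$$\Big|\int g\,d\nu-\int g\,d\gamma\Big|\le\tau_d:=e^{-\kappa d}$$

for every subspace $E$ with $\dim E\le\kappa d$ and every $E$-invariant Borel function $g:\mathbb R^d\to[-1,1]$.

Let $S(z,y)=\mathbf 1[\langle z,y\rangle>0,\ z\ne y]$, and define the graphons

$$P_d=(\mathbb R^d,\gamma,S),\qquad Q_d=(\mathbb R^d,\nu,S).$$

We denote the constant graphon with value $1/2$ by $\mathbf{\tfrac12}$.

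**Lemma 4.4.** For every sufficiently large $d$,

$$\delta_\square(P_d,Q_d)\ge\frac{\beta}{2\sqrt d},\qquad \delta_\square(P_d,\mathbf{\tfrac12})\ge\frac\beta{\sqrt d},\qquad \delta_\square(Q_d,\mathbf{\tfrac12})\le\frac7{\sqrt d}.$$

## 5 Approximation Analysis of Stable Networks

### 5.1 Upper Bound

The approximating network computes the summary of each anchor tuple, applies a Lipschitz function to it, and averages over the anchors.

**Theorem 5.1.** Let $F$ be a target and let $k\ge3$.

1. There is a three-layer network $\Theta$ of order $k$ such that, for every kernel-signal $X$,
$$|\Theta(X)-F(X)|\le\frac{22}{\sqrt k}.$$
This network is $512k$-stable and is $512k$-Lipschitz with respect to $\delta_\square$.
2. There is a $120$-stable two-layer network of order $k$ that achieves the same error on all kernel-signals with $\{0,1\}$-valued kernels.

Appendix C contains the construction. In both parts, stability follows from layerwise Lipschitz bounds through (2).

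### 5.2 Lower Bound

For a sufficiently large absolute integer $J$, put $d_j=J^j$ and $r_j=d_j^{-1/2}$. Define

$$F_\star(X)=\sup_{j\ge1}\ \max\Big\{0,\ \frac{\beta r_j}2-\delta_\square(X,P_{d_j})\Big\}.$$

This is a target, since it is a bounded supremum of 1-Lipschitz functions.

**Theorem 5.2.** There are absolute constants $c,C>0$ such that the following holds. Let $\Theta$ be a $\Lambda$-stable network of order $k$ and total width $w$. For every integer

$$N\ge e^{C(k+\ln\Lambda)}\log_2(2w),$$

there is a simple graph $G$ on $N$ nodes with

$$|\Theta(G)-F_\star(G)|\ge\frac c{\sqrt{k+\ln\Lambda}}.$$

We prove this in Appendix D. The width enters only through its logarithm, so the theorem also applies to networks chosen separately for each $N$ with width polynomial in $N$. Independent random node features do not help either (Remark D.1).

### 5.3 The Optimal Order

Let

$$\mathcal E(k,\Lambda)=\sup_F\ \inf_\Theta\ \sup_X|\Theta(X)-F(X)|,$$

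where $F$ ranges over targets and $\Theta$ over $\Lambda$-stable networks of order $k$. The two theorems give the following.

**Corollary 5.3.** There is an absolute constant $c'>0$ such that, whenever $512k\le\Lambda\le2^k$,

$$\frac{c'}{\sqrt k}\le\mathcal E(k,\Lambda)\le\frac{22}{\sqrt k}.$$

If $X$ ranges only over simple graphs, the same bounds hold whenever $120\le\Lambda\le2^k$.

Thus order $O(\epsilon^{-2})$ suffices for accuracy $\epsilon$. By Theorem 5.2, reaching that accuracy for $F_\star$ at order $o(\epsilon^{-2})$ requires $\Lambda\ge e^{\Omega(\epsilon^{-2})}$.

## 6 Conclusion

Stable networks of order $k$ approximate cut-Lipschitz functions at rate $k^{-1/2}$, and this rate is optimal. Three layers attain it, and neither depth nor width can improve it.

The result has two limitations. First, it optimizes the order and not the width: our bound on the size of $\mathcal F_0$ is doubly exponential in $(k+p)\log k$. Second, the lower bound needs stability. It does not produce exactly Weisfeiler–Leman equivalent graphs, and we do not determine $\mathcal E(k,\Lambda)$ when $\log\Lambda$ is much larger than $k$.

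## Appendix A: Regularity and Comparison Lemmas

### A.1 Proof of Lemma 4.1

**Part 1.** The supremum defining $\eta$ can be restricted to a countable dense set, so $\eta$ is measurable. Let $\xi_i$ be independent uniform signs. Symmetrization bounds the expected one-sided deviation by twice the Rademacher average. By the contraction lemma, composing with the 1-Lipschitz map $|\cdot|$ does not increase that average [25, Lemmas 26.2 and 26.9]. Hence

$$\mathbb E\,\eta(W,a)\le2\,\mathbb E\sup_{\|u\|_2\le1}\frac1m\sum_i\xi_i\,Wu(a_i)=2\,\mathbb E\Big\|\frac1m\sum_i\xi_iW(a_i,\cdot)\Big\|_2\le\frac2{\sqrt m}.$$

**Part 2.** For a compact convex set $H\subset L^1$, the Hahn–Banach theorem gives

$$\min_{h\in H}\|Wg-h\|_1=\sup_{|v|\le1}\Big(\langle v,Wg\rangle-\max_{h\in H}\langle v,h\rangle\Big). \tag{4}$$

Let $H$ be the set of approximants in part 2. Fix $|v|\le1$, and put $u=W^\top v$, $t=\|u\|_2$ and $\eta=\eta(W,a)$. Then $\langle v,Wg\rangle=\langle u,g\rangle\le t$. Since $\langle v,(WW^\top)(\cdot,a_i)\rangle=Wu(a_i)$,

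$$\max_{h\in H}\langle v,h\rangle=\frac1{\sqrt m}\sum_i|Wu(a_i)|\ge\sqrt m\,\big(\|Wu\|_1-\eta t\big)\ge\sqrt m\,t\,(t-\eta).$$

The last step uses $\|Wu\|_1\ge\langle v,Wu\rangle=t^2$. If $t\ge\eta+m^{-1/2}$, the bracket in (4) is therefore nonpositive. Otherwise it is at most $t<\eta+m^{-1/2}$.

**Part 3.** Apply (4) to the set of approximants in part 3. The bracket is at most

$$\|W^\top v\|_1-\frac1m\sum_i|W^\top v(a_i)|.$$

This is at most $\eta(W^\top,a)$, because $\|v\|_2\le1$. ∎

### A.2 Proof of Lemma 4.2

Let $\Delta$ be the supremum of the absolute differences between the quantities (3) for $(X,a)$ and for $(X',a')$, taken over all $\varphi,\tilde\varphi\in\mathcal F$. Passing to the nearest members of $\mathcal F_0$ gives

$$\Delta\le\|s(X,a)-s(X',a')\|_\infty+\frac1{16\sqrt m}. \tag{5}$$

The space $(Z,\varrho)$ has diameter at most $2$, so every 1-Lipschitz function on it differs by a constant from a member of $\mathcal F$. By Kantorovich–Rubinstein duality, the laws of $\zeta$ and $\zeta'$ have Wasserstein distance at most $\Delta$. Lifting an optimal coupling of these laws, we obtain a coupling $\pi$ of $\mu$ and $\mu'$ with

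$$\int\varrho(\zeta,\zeta')\,d\pi\le\Delta. \tag{6}$$

We work on this coupled space and put $D=W-W'$. By (6), $\|f-f'\|_1\le\Delta$. It remains to bound the norm of $D$, which we do by replacing arbitrary test functions with members of $\mathcal F$.

For smooth features, set $\eta_+=\eta(W,a)$ and $\eta_-=\eta(W^\top,a)$. For raw features, interchange the two. Define $\eta'_\pm$ in the same way, and put

$$e_\pm=\eta_\pm+\eta'_\pm+\frac2{\sqrt m}+\Delta .$$

Fix a function $|h|\le1$ on the coupled space. Then $Wh$ depends on $h$ only through its conditional expectation given the coordinate in $\Omega$. By Lemma 4.1, there is a function

$$\ell(b,v)=\operatorname{clip}(m^{-1/2}\alpha\cdot b),\qquad \alpha\in[-1,1]^{2m},$$

with $\|Wh-\ell(\zeta)\|_1\le\eta_++m^{-1/2}$. Clipping does not increase the error, because $|Wh|\le1$. Choose $\ell'$ for $W'h$ in the same way, and put $q=\ell-\ell'$. Since $\ell'\in\mathcal F$, inequality (6) gives $\|\ell'(\zeta')-\ell'(\zeta)\|_1\le\Delta$. Therefore

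$$\|Dh-q(\zeta)\|_1\le e_+ .$$

The function $\varphi=\operatorname{clip}(\sqrt m\,q)$ is 2-Lipschitz in $b$ for the $\ell^1$ norm, so it belongs to $\mathcal F$. Pointwise, $\varphi q\ge|q|-1/(4\sqrt m)$. It follows that

$$\langle\varphi(\zeta),Dh\rangle\ge\|q(\zeta)\|_1-e_+-\frac1{4\sqrt m}\ge\|Dh\|_1-2e_+-\frac1{4\sqrt m}.$$

Repeat the argument with $D^\top$ in place of $D$ and $\varphi(\zeta)$ in place of $h$. Since $\|D^\top\varphi(\zeta)\|_1\ge\langle\varphi(\zeta),Dh\rangle$, we obtain $\tilde\varphi\in\mathcal F$ with

$$\|Dh\|_1\le\langle\varphi(\zeta),D\tilde\varphi(\zeta)\rangle+2e_++2e_-+\frac1{2\sqrt m}.$$

In the term of this inner product that contains $W'$, replace both occurrences of $\zeta$ by $\zeta'$. By (6), this changes its value by at most $2\Delta$. The result is a difference of two quantities of the form (3), so the inner product is at most $3\Delta$. Taking the supremum over $h$, using (1), and adding the signal term gives

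$$\delta_\square(X,X')\le2(\eta_++\eta_-+\eta'_++\eta'_-)+\frac{17}{2\sqrt m}+8\Delta .$$

Substituting (5) proves the lemma. ∎

## Appendix B: Properties of the Two Graphons

### B.1 Proof of Lemma 4.3

Put

$$n=\lfloor e^{d/32}\rfloor,\qquad \omega=\sqrt{1-\sigma^2},\qquad \kappa=\frac1{256\ln(1/\sigma)},\qquad r=\lfloor\kappa d\rfloor .$$

Draw $c_1,\dots,c_n$ independently from $\gamma$, and let $\nu=\frac1n\sum_i\mathcal N(\omega c_i,\sigma^2I)$. Write $\Delta(E)$ for the supremum of $|\int g\,d(\nu-\gamma)|$ over $E$-invariant Borel functions $|g|\le1$. Enlarging $E$ enlarges this class, so it suffices to consider $\dim E=r$.

**One subspace.** The $E$-invariant functions are the functions of $z_E$ and $\|z_{E^\perp}\|$. Their subspace of $L^2(\gamma)$ has an orthonormal basis $(e_{\alpha,l})$, indexed by $\alpha\in\mathbb N_0^r$ and $l\in\mathbb N_0$. Here $e_{\alpha,l}$ is a Hermite polynomial in $z_E$ of multidegree $\alpha$, times a generalized Laguerre polynomial of degree $l$ in $\|z_{E^\perp}\|^2/2$. It is an eigenfunction of the Ornstein–Uhlenbeck operator

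$$Ug(c)=\int g(\omega c+\sigma y)\,d\gamma(y),$$

with eigenvalue $\omega^{|\alpha|+2l}$. The squares of these eigenvalues sum to

$$(1-\omega^2)^{-r}(1-\omega^4)^{-1}\le\sigma^{-2(r+1)}.$$

Each $\mathcal N(\omega c,\sigma^2I)$ has a bounded density with respect to $\gamma$, so the expansion of $g$ may be integrated against it term by term. As $\|g\|_{L^2(\gamma)}\le1$, the Cauchy–Schwarz inequality gives

$$\Delta(E)^2\le\sum_{(\alpha,l)\ne0}\omega^{2|\alpha|+4l}\Big(\frac1n\sum_ie_{\alpha,l}(c_i)\Big)^2 .$$

Each squared average has expectation $1/n$. For large $d$, it follows that

$$\mathbb E\,\Delta(E)\le\sigma^{-(r+1)}n^{-1/2}\le n^{-1/4}.$$

Changing one centre changes $\Delta(E)$ by at most $2/n$. By McDiarmid's inequality,

$$\mathbb P\big(\Delta(E)>2n^{-1/4}\big)\le e^{-\sqrt n/2}. \tag{7}$$

**All subspaces.** Fix a subspace $E_0$ of dimension $r$. The orthogonal group has an $n^{-1/2}$-net in operator norm with at most $(3\sqrt n)^{d^2}=e^{O(d^3)}$ elements. By (7), with probability tending to $1$, we have $\Delta(OE_0)\le2n^{-1/4}$ for every $O$ in the net. By Markov's inequality, $\frac1n\sum_i\|c_i\|\le2\sqrt d$ with probability at least $1/2$. Fix centres for which both events hold.

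By Pinsker's inequality, the densities of two Gaussians with covariance $\sigma^2I$ and means $y,y'$ have $L^1$ distance at most $\|y-y'\|/\sigma$. Apply this to the components of the images of $\nu$ under $O^{-1}$ and $O'^{-1}$. Since $\gamma$ is orthogonally invariant,

$$|\Delta(OE_0)-\Delta(O'E_0)|\le\frac{2\sqrt d}\sigma\,\|O-O'\|_{\mathrm{op}} .$$

Consequently, for large $d$, every $E$ of dimension $r$ satisfies

$$\Delta(E)\le2n^{-1/4}+\frac{2\sqrt d}{\sigma\sqrt n}\le e^{-\kappa d}. \qquad ∎$$

### B.2 Proof of Lemma 4.4

Take $d$ large enough that $\kappa d\ge2$ and $\tau_d\le1/d$.

**Step 1: $P_d$ is far from kernels with few steps.** We show that

$$\delta_\square(P_d,V)\ge\beta/\sqrt d\qquad\text{whenever } V \text{ has at most } e^{d/32} \text{ steps.} \tag{8}$$

Fix a coupling. Let $z\sim\gamma$ be the point of $P_d$, and let $Y$ be the index of the step containing the coupled point. Put $\theta=z/\|z\|$, $\xi_j=\operatorname{sign}z_j$, and $R=(|z_1|,\dots,|z_d|)$. Given $R$, the signs $\xi_j$ are independent and uniform. Let $t_j=\mathbb E[\xi_j\mid Y,R]$. Pinsker's inequality and the independence of the signs give

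$$\frac12\sum_j\mathbb E\,t_j^2\le\sum_j \mathrm I(\xi_j;Y\mid R)\le \mathrm I(\xi;Y\mid R)\le\frac d{32},$$

where $\mathrm I$ denotes mutual information. Choose $j$ with $\mathbb E\,t_j^2\le1/16$, and use the test function $g(y)=\operatorname{sign}y_j$.

The Gaussian sign correlation formula gives $Sg(z)=\frac1\pi\arcsin\theta_j$. The function $Vg$ depends only on $Y$. Given $(Y,R)$, the value of $Vg$ is fixed, while $Sg$ takes the two values $\pm\frac1\pi\arcsin|\theta_j|$ with probabilities $(1\pm t_j)/2$. Therefore

$$\|Sg-Vg\|_1\ge\frac1\pi\,\mathbb E\big[|\theta_j|(1-|t_j|)\big].$$

We have $\mathbb E\,\theta_j^2=1/d$ and $\mathbb E|\theta_j|=\mathbb E|z_j|/\mathbb E\|z\|\ge\sqrt{2/(\pi d)}$. By Cauchy–Schwarz,

$$\|Sg-Vg\|_1\ge\frac{\sqrt{2/\pi}-1/4}{\pi\sqrt d}\ge\frac1{2\pi\sqrt d}.$$

Together with (1), this proves (8). The choice $V=\mathbf{\tfrac12}$ gives the second inequality of the lemma.

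**Step 2: aggregated functions on $Q_d$ are almost Lipschitz.** For $|g|\le1$, let $u(z)=\int S(z,y)g(y)\,d\nu(y)$. Apply Lemma 4.3 with $E=\operatorname{span}(z,z')$ to obtain

$$|u(z)-u(z')|\le\nu\{y:S(z,y)\ne S(z',y)\}\le\frac{\angle(z,z')}\pi+\tau_d .$$

Let $A=\{z:\|z\|\ge\sqrt d/2\}$. Projection onto a ball is 1-Lipschitz, so for $z,z'\in A$,

$$\frac{\angle(z,z')}\pi\le\frac12\Big\|\frac z{\|z\|}-\frac{z'}{\|z'\|}\Big\|\le\frac{\|z-z'\|}{\sqrt d}.$$

Hence the function

$$\tilde u(z)=\operatorname{clip}\Big(\inf_{z'\in A}\big(u(z')+\|z-z'\|/\sqrt d\big)\Big)$$

is $d^{-1/2}$-Lipschitz and lies within $\tau_d$ of $u$ on $A$. Chebyshev's inequality gives $\gamma(A^c)\le4/d$, and Lemma 4.3 then gives $\nu(A^c)\le5/d$. Thus

$$\|u-\tilde u\|_{L^1(\nu)}\le\frac{11}d,\qquad \|u-\tilde u\|_{L^2(\gamma)}\le\frac5{\sqrt d}. \tag{9}$$

**Step 3: $Q_d$ is close to a kernel with few steps.** Adjoin the index of the mixture component to each point of $Q_d$. This does not change any cut distance. Let $\Pi$ be conditional expectation given that index, and put $V=\Pi S\Pi$. This kernel has at most $e^{d/32}$ steps. Since $S$ is symmetric and $\Pi$ is a contraction on $L^1$,

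$$\|S-V\|_{\infty\to1}\le\|(I-\Pi)S\|_{\infty\to1}+\|\Pi S(I-\Pi)\|_{\infty\to1}\le2\|(I-\Pi)S\|_{\infty\to1}.$$

By the Gaussian Poincaré inequality, $\tilde u$ has variance at most $\sigma^2/d$ under each component. With (9), this gives $\|(I-\Pi)u\|_1\le\sigma/\sqrt d+22/d$. For large $d$,

$$\delta_\square(Q_d,V)\le\frac{2\sigma}{\sqrt d}+\frac{44}d\le\frac\beta{2\sqrt d}.$$

The first inequality of the lemma now follows from (8) and the triangle inequality.

**Step 4: $Q_d$ is close to the constant graphon.** Put $v(z)=\int(S(z,y)-\frac12)g(y)\,d\nu(y)$. This function differs from $u$ by a constant and has mean zero under $\gamma$. The Poincaré inequality for $\tilde u$ and (9) give $\|v\|_{L^2(\gamma)}\le6/\sqrt d$.

Expand $v(z)^2$ as an integral over two points $y,y'$, and apply Lemma 4.3 in the variable $z$ with $E=\operatorname{span}(y,y')$. This yields

$$\int v^2\,d\nu\le\int v^2\,d\gamma+\tau_d\le\frac{37}d .$$

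Hence $\|v\|_{L^1(\nu)}\le7/\sqrt d$ for every $|g|\le1$, which proves the third inequality. ∎

## Appendix C: Construction of the Approximating Networks

We prove Theorem 5.1. Put $m=k-2$. Every kernel-signal is within distance $2$ of the zero kernel-signal. A constant can be added in the readout, so we may assume that $|F|\le2$.

### C.1 Approximation

For either choice of anchor features, define

$$\Psi(s)=\inf_{X',a'}\Big(F(X')+\operatorname{err}(X',a')+8\|s-s(X',a')\|_\infty\Big).$$

This function is finite and 8-Lipschitz. Choosing $(X',a')=(X,a)$ gives $\Psi(s(X,a))\le F(X)+\operatorname{err}(X,a)$. Conversely, $F(X')\ge F(X)-\delta_\square(X,X')$, so Lemma 4.2 gives $\Psi(s(X,a))\ge F(X)-\operatorname{err}(X,a)$. Set

$$\Theta(X)=2\int\operatorname{clip}\big(\Psi(s(X,a))/2\big)\,d\mu^m(a). \tag{10}$$

Clipping does not increase the error, since $|F|\le2$. By Lemma 4.1,

$$|\Theta(X)-F(X)|\le\mathbb E_a\operatorname{err}(X,a)\le\frac{25}{2\sqrt{k-2}}\le\frac{22}{\sqrt k}.$$

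### C.2 Realization and Stability

Write a $k$-tuple as $(a,x,y)$. Each update first clips its arguments. For smooth features, the following layers compute (10).

1. The first layer forms the products $W(x,y)W(a_i,y)$ and $W(y,x)W(y,a_i)$, and copies $W(x,y)$ and $f(x)$. Its Lipschitz constant is at most $2$.
2. Averaging the first layer at $(a,x,z)$ over $z$ gives $\zeta(x)$, and averaging it at $(a,y,z)$ gives $\zeta(y)$. The second layer outputs $\varphi(\zeta(x))$ and $W(x,y)\varphi(\zeta(x))\tilde\varphi(\zeta(y))$ for all $\varphi,\tilde\varphi\in\mathcal F_0$. Each $\varphi$ is $(4m+1)$-Lipschitz for $\ell^\infty$, so this layer has constant at most $8m+3$.
3. Averaging the second layer over $x$ and $y$ gives $s(X,a)$. The third layer applies $\operatorname{clip}(\Psi/2)$, which has constant at most $4$.

The readout multiplies by $2$. By (2), the network is stable with $\Lambda=64(8m+3)\le512k$.

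For part 2, use raw features. They are already contained in $h^{(0)}$, so the first layer is omitted. On $\{0,1\}^{2m}\times[-1,1]^p$ we have $\varrho(\zeta,\zeta')\le2\|\zeta-\zeta'\|_\infty$. By McShane's extension theorem and clipping, the restriction of each $\varphi$ to this set extends to a 2-Lipschitz function into $[-1,1]$. With these extensions, the two layers and the readout have constants $5$, $4$ and $2$. Formula (2) gives $\Lambda=120$.

### C.3 Lipschitz Continuity in the Cut Distance

Use smooth features, and fix any coupling $\pi$ of $X$ and $X'$. Pulling back to the coupled space does not change (10), so we may use the same anchors $a\sim\pi^m$ for both inputs. With $D=W-W'$,

$$(WW^\top-W'W'^\top)(x,a_i)=\int D(x,y)W(a_i,y)\,d\pi(y)+\int D(a_i,y)W'(x,y)\,d\pi(y).$$

For fixed $a_i$, the first term has $L^1$ norm in $x$ at most $4\|D\|_\square$, by (1). For fixed $x$, the second term satisfies the same bound in $a_i$. The transposed features are treated in the same way. Summing over the $2m$ coordinates,

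$$\mathbb E_a\int\varrho(\zeta,\zeta')\,d\pi\le32m\|D\|_\square+\|f-f'\|_1 .$$

By (1) and (3),

$$\|s(X,a)-s(X',a)\|_\infty\le4\|D\|_\square+2\int\varrho(\zeta,\zeta')\,d\pi .$$

Since $\Psi$ is 8-Lipschitz,

$$|\Theta(X)-\Theta(X')|\le(512m+32)\|D\|_\square+16\|f-f'\|_1 .$$

Taking the infimum over $\pi$ gives the Lipschitz constant $512k$. ∎

## Appendix D: The Lower Bound for Stable Networks

We prove Theorem 5.2. Choose $J$ so large that $\sqrt J\ge14/\beta$ and that, for all $d\ge J$, Lemmas 4.3 and 4.4 apply and $2e^{-\kappa d/2}\le\beta/(32\sqrt d)$.

Let $j\ge1$ be the least index with $\kappa d_j\ge2(k+\ln\Lambda)$. Write $d=d_j$ and $r=r_j$. Then

$$k\le\kappa d,\qquad d\le\frac{2J}\kappa(k+\ln\Lambda),\qquad 2k\Lambda\tau_d\le\frac{\beta r}{32}. \tag{11}$$

### D.1 The Target Separates the Two Graphs

By definition, $F_\star(P_d)\ge\beta r/2$. We bound the terms of the supremum defining $F_\star(Q_d)$, using Lemma 4.4.

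- The term with index $j$ vanishes.
- The terms with index $i<j$ vanish, because $\delta_\square(Q_d,P_{d_i})\ge\beta r_i-7r\ge\beta r_i/2$.
- The terms with index $i>j$ are at most $\beta r_i/2\le\beta r/4$.

Thus $F_\star(P_d)-F_\star(Q_d)\ge\beta r/4$.

For each $\lambda\in\{\gamma,\nu\}$, draw $N$ independent points from $\lambda$. They are almost surely distinct. Let $\lambda_N$ be their empirical measure, and let $G_\lambda$ be the simple graph that $S$ induces on them.

The sampling lemma [16, Lemma 10.16] states that an $N$-node sample of a graphon is within cut distance $22/\sqrt{\log N}$ of it, with probability at least $1-\exp(-N/(2\log N))$. By (11), if $C$ is large enough, then with probability at least $0.99$ both samples are within $\beta r/32$ of their graphons. On this event,

$$F_\star(G_\gamma)-F_\star(G_\nu)\ge\frac{3\beta r}{16}. \tag{12}$$

### D.2 The Network Does Not Separate Them

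Let $h^{(0)},\dots,h^{(T)}$ be the exact features of $\Theta$ on $P_d$. They are Borel functions, defined at every tuple in $(\mathbb R^d)^k$. The kernel $S$, the equality relation and the measure $\gamma$ are orthogonally invariant. By induction,

$$h^{(t)}(Ox_1,\dots,Ox_k)=h^{(t)}(x_1,\dots,x_k)\qquad\text{for every orthogonal }O. \tag{13}$$

We show that these features, restricted to the sampled points, form a $2k\tau_d$-run on $G_\lambda$ for both choices of $\lambda$.

Fix a channel $h$ of some $h^{(t)}$ and a map $\iota$. The function $g_0=h(x_{\iota(1)},\dots,x_{\iota(k)})$ depends on at most $k$ variables, of which $\operatorname{Agg}_\iota$ integrates some number $q\le k$. Integrate these against $\gamma$ one at a time, obtaining $g_1,\dots,g_q$, where $g_q$ is the exact aggregate on $P_d$. Each $g_i$ is bounded by $1$ and has the invariance (13).

Let $i<q$, and fix all variables of $g_i$ except the one integrated next. The resulting function is $E$-invariant, where $E$ is the span of at most $k-1$ fixed vectors. Hence

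$$\Big|\int g_i\,d\lambda-g_{i+1}\Big|\le\tau_d .$$

For $\lambda=\nu$ this is Lemma 4.3, and for $\lambda=\gamma$ the left side is zero.

Now let the fixed variables be sampled points with given indices, and condition on those points. They contribute at most $2k/N\le\tau_d/2$ to $|\int g_i\,d(\lambda_N-\lambda)|$. Hoeffding's inequality for the remaining points gives

$$\mathbb P\Big(\Big|\int g_i\,d(\lambda_N-\lambda)\Big|>\tau_d\Big)\le2e^{-N\tau_d^2/8}.$$

There are at most $wk(2k)^kN^k$ choices of the channel, the map $\iota$, the step $i$ and the indices. By (11) and the assumed lower bound on $N$, the total failure probability is at most $0.01$ when $C$ is large enough.

Outside this failure event, $|\int g_i\,d\lambda_N-g_{i+1}|\le2\tau_d$ at all sampled arguments. Telescoping over the $q$ integrations shows that the aggregate of $h$ on $G_\lambda$ is within $2k\tau_d$ of its exact aggregate on $P_d$, at every tuple of nodes. This includes the average used in the readout, which corresponds to $\iota(i)=k+i$.

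The input features of $G_\lambda$ are the restrictions of $h^{(0)}$. Therefore the restricted features form a $2k\tau_d$-run on $G_\lambda$ whose output is $\Theta(P_d)$. By stability and (11),

$$|\Theta(G_\lambda)-\Theta(P_d)|\le2k\Lambda\tau_d\le\frac{\beta r}{32}\qquad\text{for }\lambda\in\{\gamma,\nu\}. \tag{14}$$

With positive probability, (12) and (14) both hold. By (12), one of the two graphs, call it $G$, satisfies $|F_\star(G)-\Theta(P_d)|\ge3\beta r/32$. Then (14) and (11) give

$$|\Theta(G)-F_\star(G)|\ge\frac{\beta r}{16}\ge\frac\beta{16}\sqrt{\frac{\kappa}{2J(k+\ln\Lambda)}}. \qquad ∎$$

**Remark D.1 (Random node features).** Suppose that the network receives independent random signals, drawn from a fixed law on $[-1,1]^p$, while the target is evaluated on the graph alone. In Section D.2, replace $\mathbb R^d$ by $\mathbb R^d\times[-1,1]^p$ with the product measure, and let the orthogonal group act on the first factor. Lemma 4.3 applies after the second factor is integrated out. So for each $\lambda$, inequality (14) again fails with probability at most $0.01$, now over both the points and the signals.

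By Markov's inequality, we can fix two graphs satisfying (12) such that, for each of them, (14) holds with probability at least $0.9$ over the signals. On one of these graphs, the error bound of Theorem 5.2 then holds with probability at least $0.9$.
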